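# FASTER ARC TOLERANCE ANALYSIS FOR NETWORK FLOWS OF GIVEN DEGENERACY

Claude

*Autonomous unpublished manuscript*

Given an optimal separable convex cost flow and its marginal costs, on a connected network with $n$ nodes and $m$ arcs, Sokkalingam and Sharma find the tolerance sets of all arcs in $O(n^3)$ or $O(nm+n^2\log n)$ time. We give faster deterministic algorithms in terms of a parameter $k\le n$ that measures the degeneracy of the flow. For a basic solution with linear costs, $k-1$ is the number of degenerate basic arcs. For arbitrary real marginal costs we obtain the bounds $O(m\log m+nk^{1.993})$, $\tilde O(km)$, and $O(m\log m+(m+k^2)k^{0.9965})$. For linear costs with integer coefficients that fit in a machine word, we obtain $O(nm)$ for every $k$, using word operations.

## 1. Introduction

Let $G=(N,A)$ be a connected directed network with $n$ nodes and $m$ arcs, in which every arc has a capacity and a convex cost function. Let $\bar x$ be an optimal solution of the resulting separable convex cost flow (SCCF) problem. The tolerance set of an arc describes the convex functions that may take the place of its cost function with $\bar x$ staying optimal. We ask how fast these sets can be found for all arcs.

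For linear costs, Shier and Witzgall [15] found the intervals over which an optimal *basis* stays optimal in $O(n^2)$ time. Gusfield [8] and Tarjan [17] gave almost linear methods. These intervals may be too small when the basis is degenerate. Fong and Srinivasan [7] handled degeneracy by contracting the subtrees of nondegenerate basic arcs. Maier [12] used this contraction to obtain exact intervals, solving a separate shortest path problem for each nondegenerate basic arc.

Sokkalingam and Sharma [16] expressed the exact tolerance sets for SCCF through *nonsingleton shortest distances*. They computed these for all pairs of nodes in $O(n^3)$ time, or $O(nm+n^2\log n)$ with Fibonacci heaps. Agarwal and Ramachandran [1] have the latter bound for all-pairs second shortest paths. Faster single-source algorithms, such as that of Duan et al. [5], affect only the logarithmic term. For integer costs, Thorup's priority queue [18] gives $O(nm+n^2\log\log n)$.

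There has been more progress on related distance problems. Ordinary all-pairs distances can be found in $O(nm)$ time for integer costs (Orlin and Végh [14]) and in $O(m^2)$ time for real costs (Kawarabayashi and Kohara [11]). Alman and Vassilevska Williams [3] achieved truly subcubic time, and we use the deterministic algorithm of Essayag and Zabokritskiy [6]. Distances after failures are treated by Bernstein and Karger [4] in $\tilde O(nm)$ time, and by Harada and Terao [9] in cubic time or more.

Call an arc *free* if its flow is strictly between its bounds and its cost is differentiable there. Let $k$ be the number of connected components formed by the nodes and the free arcs, and put $\mu=\min\{m,nk\}$. For real marginal costs, we find all tolerance sets deterministically within each of the bounds

$$O(m\log m+nk^{1.993}),\qquad \tilde O(m+k\mu),\qquad O\bigl(m\log m+(\mu+k^2)k^{0.9965}\bigr).$$

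Another $O(n^2)$ steps produce the full table of distances of [16].

For $m=O(n^2)$, the first bound is truly subcubic for every flow. It is $O(n^2\log n)$ when $k\le\sqrt n$. For $m=O(n)$ and $k=\sqrt n$, the third bound is $O(n^{1.4983})$, whereas the methods of [12, 16] take quadratic time or more, as does any computation of all distances in $G$. For integer linear costs we also obtain $O(nm)$, whatever the value of $k$. We do not improve on [16] for real costs when the network is sparse and $k$ is of order $n$.

Section 2 fixes the notation and states the results we borrow. Section 3 describes the required distances in a contracted network. Section 4 develops the algorithms for real costs, and Section 5 treats integer costs. Section 6 gives reductions in the opposite direction, and Section 7 closes with some remarks.

## 2. Notation and background

Terms not defined here are as in Ahuja et al. [2]. We use the following conventions:

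(i) $G$ is connected when directions are ignored, has no loops, and may have parallel arcs;

(ii) arc $a$ has bounds $0\le x_a\le u_a$ and a convex cost $C_a$, with right and left derivatives $C_a^+$ and $C_a^-$ at $\bar x_a$;

(iii) a path repeats no node, whereas a walk may;

(iv) missing arcs and empty minima have cost $\infty$;

(v) logarithms are taken to be at least 1, and $\tilde O$ hides a fixed power of $\log m$.

Each addition, subtraction, or comparison of costs is one step. Outside Section 5, no other operation is applied to costs.

**2.1. Tolerance sets.** An arc $a=(p,q)$ contributes to the residual network $G(\bar x)$ an arc $(p,q)$ of cost $C_a^+$ if $\bar x_a<u_a$, and an arc $(q,p)$ of cost $-C_a^-$ if $\bar x_a>0$. These costs are assumed finite and given. Since $\bar x$ is optimal, $G(\bar x)$ has no negative cycle.

Let $G_a$ be $G(\bar x)$ without the arcs contributed by $a$, and let $\tilde d_a$ denote distance in $G_a$. The *nonsingleton distances of $a$* are $\tilde d_a(p,q)$ and $\tilde d_a(q,p)$. The table computed in [16] consists of these numbers for adjacent nodes and of ordinary distances for the other pairs.

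**Theorem 2.1** ([16, Lemma 3.4]). *The flow $\bar x$ stays optimal when the cost of $a=(p,q)$ is replaced by a convex function $\hat C$ if and only if*

(a) *$\hat C^+(\bar x_a)\ge-\tilde d_a(q,p)$ in case $\bar x_a<u_a$, and*

(b) *$\hat C^-(\bar x_a)\le\tilde d_a(p,q)$ in case $\bar x_a>0$.*

**2.2. Free arcs.** An arc is free if $0<\bar x_a<u_a$ and $C_a^+=C_a^-$. Choose a spanning tree of free arcs in each of the $k$ components, counting an isolated node as a tree. The chosen arcs are *tree arcs*. Residual arcs contributed by the other arcs are *links*. A link is *inner* if both its ends lie in one tree.

**2.3. Shortest path algorithms.** We use three known results.

**Theorem 2.2** ([6, Theorem 1.1]). *All distances in a directed network with $t$ nodes, real costs, and no negative cycle can be found deterministically in $O(t^{3-\varepsilon})$ time, where $\varepsilon=0.0070271$.*

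A network with three layers gives the same bound for the min-plus product $(D\star E)_{il}=\min_j(D_{ij}+E_{jl})$ of $t\times t$ matrices. Our proofs work for any $\varepsilon\in(0,1)$ for which Theorem 2.2 holds.

**Theorem 2.3** ([4]). *A directed network with $t$ nodes, $e$ arcs, and nonnegative costs can be preprocessed deterministically in $\tilde O(t(e+t))$ time so that, given nodes $x,y,z$, the distance from $x$ to $y$ avoiding $z$ is returned in $O(1)$ time.*

**Theorem 2.4** ([14]). *On the word RAM, a directed network with $t$ nodes, $e$ arcs, and nonnegative integer costs can be preprocessed deterministically in $O((e+t)\sqrt t\log t)$ time so that the distances from any given source are found in $O(e+t)$ time.*

## 3. Arc tolerance analysis in the contracted network

Given node potentials $\pi$, the reduced cost of a residual arc $(v,w)$ is its cost minus $\pi(v)$ plus $\pi(w)$. A distance from $p$ to $q$ is recovered from the reduced distance by adding $\pi(p)-\pi(q)$.

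Following [7, 12], let $H$ be the network whose nodes are the $k$ trees. For distinct trees $X,Y$, the cost $h(X,Y)$ is the least reduced cost of a link from $X$ to $Y$. The network $H$ has $O(\mu)$ arcs and is built in $O(m+k^2)$ time.

**Property 3.1.** Potentials making all reduced costs nonnegative can be found in $O(m+k^{3-\varepsilon})$ time, and also in $O(m+k\mu)$ time. They give cost zero to both residual arcs of every tree arc.

*Proof.* The two residual costs of a free arc sum to zero. A traversal of each tree therefore gives potentials $\pi_0$ under which its arcs cost zero in both directions. Form $H$ with these potentials.

An inner link, or a cycle of $H$, can be completed by tree arcs to a closed walk of the same cost in $G(\bar x)$. Its cost is thus nonnegative. Let $\rho(Y)$ be the least distance in $H$ to $Y$ from any node, including $Y$ itself. It is found by Theorem 2.2 or by the Bellman–Ford algorithm. Since $\rho(Y)\le\rho(X)+h(X,Y)$, subtracting $\rho(Y)$ from $\pi_0$ on each tree $Y$ gives the required potentials. □

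From now on all costs and distances are reduced ones. In particular, travel within a tree costs nothing.

For a set $S$ of trees, let $d_S(X,Y)$ be the least cost of a path from $X$ to $Y$ in $H$ with no interior node in $S$, and put $d_S(X,X)=0$. We write $d_T$ for $d_{\{T\}}$. For $X,Y\ne T$, this is the distance in $H-T$. For $X\ne Y$, let $g(X,Y)$ be the least cost of a path from $X$ to $Y$ in $H$ with at least one interior node.

**Lemma 3.2.** *Let $a$ be a nontree arc with ends $p\in X$ and $q\in Y$. If $X=Y$, then $\tilde d_a(p,q)=0$. Otherwise*

$$\tilde d_a(p,q)=\min\{h_a(X,Y),\,g(X,Y)\},\tag{3.1}$$

*where $h_a(X,Y)$ is the least cost of a link from $X$ to $Y$ not contributed by $a$.*

*Proof.* If $X=Y$, use the tree path. Otherwise, the links of a path from $p$ to $q$ in $G_a$ form a walk among the trees. Dropping inner links and cycles leaves a path from $X$ to $Y$ of no greater cost. This path is a single link not contributed by $a$, or it has an interior node.

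Conversely, a path in $H$ from $X$ to $Y$ with an interior node uses no link between $X$ and $Y$, and so none contributed by $a$. Each path counted in (3.1) can therefore be completed by tree arcs to a walk from $p$ to $q$ in $G_a$ of the same cost. □

By the same argument, the ordinary distance from $p\in X$ to $q\in Y$ is zero if $X=Y$, and $\min\{h(X,Y),g(X,Y)\}$ otherwise.

Tree arcs need more work, since deleting one breaks a node of $H$ in two. Let $v,w$ be nodes of a tree $T$. An *excursion* from $v$ to $w$ is either an inner link $(v,w)$ or an *outer excursion*. The latter consists of a link from $v$ to a tree $Y\ne T$, a walk in $H-T$ from $Y$ to a tree $X$ (possibly with no arcs), and a link from $X$ to $w$.

**Lemma 3.3.** *Let $a$ be an arc of the tree $T$ with ends $p,q$. Let $P\ni p$ and $Q\ni q$ be the two sides of $T-a$. Then $\tilde d_a(p,q)$ is the least cost of an excursion from a node of $P$ to a node of $Q$.*

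*Proof.* Such an excursion is completed at no cost, by tree arcs other than $a$, to a walk from $p$ to $q$.

Conversely, take a path from $p$ to $q$ in $G_a$. Let $w$ be its first node in $Q$, and let $v$ be its last node in $P$ before $w$. The part from $v$ to $w$ has no interior node in $T$. If it is a single arc, it is a link, because $a$ is the only tree arc between $P$ and $Q$. Otherwise it gives an outer excursion of no greater cost. □

We call the ordered pair $(P,Q)$ a *cut* of $T$. Each tree arc has two cuts.

For outer excursions it suffices to record, for each node $v$ and each other tree $Y$, the cheapest link from $v$ to $Y$ (an *exit* at $v$) and the cheapest link from $Y$ to $v$ (an *entry* at $v$). This takes $O(m)$ time. If $s_T$ is the total number of nodes, exits, and entries of $T$, then

$$\sum_T s_T=O(\mu).\tag{3.2}$$

## 4. Algorithms for real marginal costs

We first develop subroutines for eliminating nodes and for taking minima across cuts. We then give three procedures for outer excursions.

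**4.1. Eliminating nodes.** Consider any network with node set $V$, $|V|=t$, and a nonnegative cost matrix $h$. For $S\subseteq V$ and distinct $p,q\in S$, let $g_S(p,q)$ be the least cost of a path from $p$ to $q$ whose interior is nonempty and avoids $S$. Thus $g_V=\infty$, and in $H$ we have $g(X,Y)=g_{\{X,Y\}}(X,Y)$.

The next lemma is a min-plus form of the recursive elimination familiar from algebraic graph algorithms; see Harvey [10].

**Lemma 4.1.** *Each of the following can be computed in $O(t^{3-\varepsilon})$ time:*

(a) *$g_S$ for all sets $S$ of two nodes;*

(b) *$g_S$ for every $S$ in a given list of at most $t$ sets of three nodes.*

*Proof.* Suppose $g_S$ is known and $S'\subseteq S$. Put $W=S\setminus S'$ and $w=\min\{h,g_S\}$, and let $w^*$ denote distance within $W$ under the costs $w$. For distinct $p,q\in S'$,

$$g_{S'}(p,q)=\min\Bigl\{g_S(p,q),\ \min_{y,z\in W}\bigl[w(p,y)+w^*(y,z)+w(z,q)\bigr]\Bigr\}.\tag{4.1}$$

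Indeed, a path counted on the left either avoids $W$, or is divided by its nodes in $W$ into parts with no interior node in $S$. Each such part costs at least the corresponding entry of $w$. Conversely, every finite term on the right is the cost of a walk whose interior is nonempty and avoids $S'$. Removing cycles from that interior gives a path counted on the left. By Theorem 2.2, (4.1) is evaluated in $O(|S|^{3-\varepsilon})$ time.

For (a), add isolated nodes to make $t$ a power of two, and halve $V$ repeatedly into blocks. For blocks $B_1,B_2$ of the same size, possibly equal, pass from $g_{B_1\cup B_2}$ to the four pairs of their halves. The total time is $O\bigl(\sum_i4^i(t/2^i)^{3-\varepsilon}\bigr)=O(t^{3-\varepsilon})$, because $\varepsilon<1$.

For (b), halve the list repeatedly, taking $S$ to be the union of the sets in the current sublist. The time is $O\bigl(\sum_i2^i(3t/2^i)^{3-\varepsilon}\bigr)=O(t^{3-\varepsilon})$. □

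**4.2. Minima across cuts.**

**Property 4.2.** Given a number at each node of a tree with $s$ nodes, the minima over both sides of all cuts can be found in $O(s)$ time.

*Proof.* Root the tree and find the minimum of each subtree from the leaves upwards. Then find the minimum outside each subtree from the root downwards, keeping at each node the two smallest subtree minima among its children. □

Now take a tree with $s$ nodes and maximum degree at most three. Any subtree $R$ with at least two nodes has an edge dividing it into parts $R_1,R_2$ of at least $|R|/4$ nodes each. To find one in linear time, take the edge from a centroid to its largest branch. Divide the tree in this way down to single nodes. We call all the subtrees that occur, including the whole tree, *pieces*.

The sizes of the pieces containing a given node decrease by a factor of at least $4/3$ at each step. Hence, for any $r\ge1$,

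$$\sum_R|R|=O(s\log s),\qquad \sum_{|R|\le r}|R|^2\le4sr,\qquad \#\{R:|R|>r\}\le\frac{4s}{r}.\tag{4.2}$$

For the last bound, suppose $s>r$. The maximal pieces of size at most $r$ are then disjoint, have more than $r/4$ nodes each, and outnumber the larger pieces.

Let $\omega(v,w)$ be a cost on ordered pairs of nodes. The *cross minima* of a divided piece are, for both orders of its parts,

$$\phi(v)=\min_{w\in R_2}\omega(v,w)\quad(v\in R_1),\qquad \psi(w)=\min_{v\in R_1}\omega(v,w)\quad(w\in R_2).$$

**Lemma 4.3.** *Given the cross minima of all pieces, the values $\min\{\omega(v,w):v\in P,\ w\in Q\}$ for all cuts $(P,Q)$ can be found in $O(s\log s)$ time.*

*Proof.* Each cut keeps the least value offered to it. For every divided piece and both orders of its parts, make the following offers.

(i) For the dividing edge and each edge of $R_1$, take its cut with $R_2\subseteq Q$, and offer the minimum of $\phi$ over $P\cap R_1$.

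(ii) For each edge of $R_2$, take its cut with $R_1\subseteq P$, and offer the minimum of $\psi$ over $Q\cap R_2$.

Property 4.2 and (4.2) give the time bound. Every finite offer equals $\omega(v,w)$ for some $v\in P$ and $w\in Q$.

Conversely, let $v\in P$ and $w\in Q$. Some piece is divided with $v\in R_1$ and $w\in R_2$. The edge of the cut lies on the tree path from $v$ to $w$, which is inside that piece. The cut therefore receives an offer of at most $\phi(v)$ in (i), or at most $\psi(w)$ in (ii). Both numbers are at most $\omega(v,w)$. □

To apply the lemma to a tree $T$ with items attached to its nodes, we *expand* $T$. Replace each node by a path having one node for each incident tree arc and one for each item, or a single node if there are none. The new tree has maximum degree at most three, and each node carries at most one item. Every arc of $T$ remains an edge and separates the items as before.

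**Corollary 4.4.** *The cheapest inner link across every cut of every tree can be found in $O(m\log m)$ time.*

*Proof.* Take the ends of the inner links as items. Let $\omega(v,w)$ be the cost of the link from $v$ to $w$. Each node of an expanded tree meets at most one link, so the cross minima of a piece are found by scanning it. The expanded trees have $O(m)$ nodes in all, and Lemma 4.3 applies. □

**4.3. Outer excursions.** Write $\lambda(P,Q)$ for the least cost of an outer excursion from $P$ to $Q$. Our first procedure treats $k$ cuts at a time.

**Lemma 4.5.** *All values $\lambda(P,Q)$ can be found in $O(m+nk^{2-\varepsilon})$ time.*

*Proof.* For a cut $(P,Q)$ of $T$, add two nodes $\sigma,\tau$ to $H$. For each $Y\ne T$, add an arc $(\sigma,Y)$ with the cost of the cheapest exit from $P$ to $Y$. Also add an arc $(Y,\tau)$ with the cost of the cheapest entry from $Y$ to $Q$. Applying Property 4.2 twice for each pair $T,Y$ gives these costs for all cuts in $O(nk)$ time.

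Add such nodes for up to $k$ cuts at once, obtaining a network with at most $3k$ nodes. No added node can be interior to a path, so

$$\lambda(P,Q)=g_{\{\sigma,\tau,T\}}(\sigma,\tau).$$

Lemma 4.1(b) evaluates the batch in $O(k^{3-\varepsilon})$ time. There are fewer than $2n$ cuts, and hence $O(n/k)$ batches. □

The other two procedures avoid spending time $k$ on writing down each cut. Fix trees $T\ne Z$. For $v\in T$, let $\alpha(v)$ be the minimum of $c+d_T(Y,Z)$ over the exits at $v$, where $c$ is the cost of the exit and $Y$ is the tree it reaches. Similarly, let $\beta(w)$ be the minimum of $d_T(Z,X)+c$ over the entries at $w$. The cheapest excursion from $P$ to $Q$ that visits $Z$ costs

$$\min_{v\in P}\alpha(v)+\min_{w\in Q}\beta(w).\tag{4.3}$$

If the distances $d_T$ to and from $Z$ are available, Property 4.2 evaluates (4.3) for all cuts of $T$ in $O(s_T)$ time. We call this procedure *sweep*$(T,Z)$.

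**Lemma 4.6.** *All values $\lambda(P,Q)$ and $g(X,Y)$ can be found in $\tilde O(m+k\mu)$ time.*

*Proof.* Preprocess $H$ by Theorem 2.3, and run sweep$(T,Z)$ for all $T\ne Z$. Every outer excursion visits some such $Z$. By (3.2), the sweeps take $O(k\mu)$ time. Moreover,

$$g(X,Y)=\min_{Z\ne X,Y}\bigl[h(X,Z)+d_X(Z,Y)\bigr],$$

which needs at most $k$ queries for each arc of $H$. □

The third procedure goes below $k\mu$ when $\mu\ge k^2$. We divide the trees into groups. An excursion that meets its own group again is found by a sweep. All other excursions of the group use one common distance matrix and can be treated together. Removing many nodes before an all-pairs computation is an idea used by Weimann and Yuster [20]. The balance between direct search and matrix products resembles that of Matoušek [13].

**Lemma 4.7.** *All values $\lambda(P,Q)$ can be found in $O\bigl(m\log m+(\mu+k^2\log k)k^{1-\varepsilon/2}\bigr)$ time.*

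*Proof.* Put $r=\lceil k^{1-\varepsilon/2}\rceil$. Partition the trees into $O(k/r)$ groups of at most $r$ trees, and carry out four steps for each group $U$.

*Step 1. Compute the matrix $d_U$.* Replace each member of $U$ by two nodes, one keeping its incoming arcs and the other its outgoing arcs. Apply Theorem 2.2, and set the diagonal to zero. Over all groups this takes $O(k^{3-\varepsilon/2})$ time.

*Step 2. For every $T\in U$, compute the entries of $d_T$ whose row or column belongs to $U$.* For $Z\in S\subseteq U$, the Floyd–Warshall relation reads

$$d_{S\setminus\{Z\}}(X,Y)=\min\{d_S(X,Y),\ d_S(X,Z)+d_S(Z,Y)\}.$$

Since $Z\in U$, the entries we keep depend only on other such entries. One node is thus removed from $S$ in $O(kr)$ time.

Starting with $S=U$, divide $S$ into halves. Obtain the table for each half by removing the nodes of the other half from a copy of the table for $S$, and recurse. This uses $O(r\log r)$ removals per group, and $O(k^2r\log k)$ time in all.

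*Step 3. Run sweep$(T,Z)$ for all distinct $T,Z\in U$.* By (3.2), the total time is $O(r\mu)$.

*Step 4. Treat the excursions measured by $d_U$.* Expand each $T\in U$ with its exits and entries as items. Suppose $v$ carries an exit of cost $c_v$ to $Y_v$, and $w$ carries an entry of cost $c_w$ from $X_w$. Put

$$\omega(v,w)=c_v+d_U(Y_v,X_w)+c_w,$$

and let $\omega=\infty$ for all other pairs. We find the cross minima and apply Lemma 4.3.

For pieces with at most $r$ nodes, examine all pairs. By (3.2) and (4.2), this takes $O(r\mu)$ time over all groups.

For a larger piece with parts $R_1,R_2$, form the vectors of length $k$

$$\xi(Y)=\min\{c_v:v\in R_1,\ Y_v=Y\},\qquad \eta(X)=\min\{c_w:w\in R_2,\ X_w=X\},$$

where the minima run over exits and entries, respectively. Then

$$\phi(v)=c_v+(d_U\star\eta)(Y_v),\qquad \psi(w)=(\xi\star d_U)(X_w)+c_w.$$

By (4.2), there are $O(\mu/r)$ such vectors in all. Forming them and reading off the cross minima takes $O(\mu\log\mu+k\mu/r)$ time.

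All vectors of one group are multiplied by the same matrix, so we process them $k$ at a time. This needs $O(k/r+\mu/(rk))$ square min-plus products over all groups. Their total cost is

$$O\bigl(k^{3-\varepsilon/2}+\mu k^{1-\varepsilon/2}\bigr).$$

Adding the costs of the four steps, and using $k/r\le r$, gives the stated bound.

For each cut we return the least value found in Steps 3 and 4. Every finite value found is the cost of an outer excursion across that cut. In Step 4 this holds because a path counted by $d_U(Y_v,X_w)$ has ends different from $T$ and an interior avoiding $U$, which contains $T$.

Conversely, consider a cheapest outer excursion across the cut. If it visits a member of $U\setminus\{T\}$, Step 3 finds a value no greater than its cost. Otherwise its walk avoids $U$, and Step 4 does so. □

**4.4. The algorithm.** The subroutines fit together as follows.

(i) Find the trees, the potentials of Property 3.1, and the network $H$. Record the two cheapest links for each ordered pair of trees.

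(ii) Compute $g$ by Lemma 4.1(a) or Lemma 4.6. Settle each nontree arc in constant time by Lemma 3.2.

(iii) Find the cheapest inner link across each cut by Corollary 4.4.

(iv) Compute $\lambda$ by Lemma 4.5, 4.6, or 4.7. Settle the tree arcs by Lemma 3.3.

(v) Restore the original costs and apply Theorem 2.1.

Two links suffice in (i), because an arc contributes at most one link from $X$ to $Y$. With Lemma 4.6 we use the Bellman–Ford option in Property 3.1. With the other two lemmas, steps (i) and (ii) take $O(m+k^{3-\varepsilon})$ time, which is within their bounds. We have proved the following theorem.

**Theorem 4.8.** *Let $\bar x$ be an optimal flow for SCCF on a connected network, with given finite real marginal costs. Let $k$ be the number of components formed by the free arcs, and let $\mu=\min\{m,nk\}$. The nonsingleton distances and tolerance sets of all arcs can be found deterministically within each of the following bounds:*

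(a) *$O(m\log m+nk^{2-\varepsilon})$, which is $O(m\log m+nk^{1.993})$;*

(b) *$\tilde O(m+k\mu)$;*

(c) *$O\bigl(m\log m+(\mu+k^2\log k)k^{1-\varepsilon/2}\bigr)$, which is $O\bigl(m\log m+(\mu+k^2)k^{0.9965}\bigr)$.*

*Every ordinary distance is then available in constant time. In particular, the table for all pairs of nodes takes $O(n^2)$ additional time.*

For transportation problems, no assumption on the optimal flow is needed to bound $k$.

**Corollary 4.9.** *Consider a connected uncapacitated transportation problem with $n_1$ origins, $n_2\ge n_1$ destinations, positive demands, and differentiable convex costs. For any optimal flow, all tolerance sets can be found in $O(m\log m+n_2n_1^{1.993})$ time, and also in $\tilde O(n_1m)$ time.*

*Proof.* Every destination receives positive flow on some arc, and that arc is free. Every component therefore contains an origin, so $k\le n_1$. □

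## 5. Integer marginal costs

Suppose now that the marginal costs are integers, and that a sum of $n$ of them fits in a machine word. Besides arithmetic on costs, we allow the word operations used in Theorem 2.4.

Applying that theorem to each $G_a$ would require too much preprocessing. We share the preprocessing among many arcs.

**Lemma 5.1.** *Under these assumptions, all ordinary distances and the nonsingleton distances of any given $b$ arcs can be found in $O((n+b)m)$ time.*

*Proof.* The potentials of Property 3.1 are integers and are found in $O(nm)$ time. Theorem 2.4 then gives all ordinary distances in $O(nm)$ time.

Put $r=\lceil\sqrt n\log n\rceil$, and divide the given arcs into $\lceil b/r\rceil$ groups of at most $r$ arcs. For a group $B$, delete all residual arcs contributed by $B$. Preprocess the remaining network by Theorem 2.4, and find the distances from each of the at most $2r$ ends of arcs in $B$. This takes $O(rm)$ time.

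Form a network $K$ on these ends. Give it one arc for each distance just found between two of them, together with the residual arcs contributed by $B$.

For $a\in B$, let $K_a$ be $K$ without the residual arcs of $a$. A path in $G_a$ between nodes of $K$ consists of residual arcs of $B\setminus\{a\}$ and subpaths avoiding $B$. Conversely, every arc of $K_a$ represents a path in $G_a$. Hence $G_a$ and $K_a$ have the same distances between nodes of $K$.

As in (3.1), $\tilde d_a(p,q)$ is the smaller of two numbers. One is the cost of the cheapest arc $(p,q)$ of $K_a$. The other is $g_{\{p,q\}}(p,q)$ in $K$. Lemma 4.1(a) gives the latter for all pairs in $O(r^{3-\varepsilon})$ time. This is $O(rm)$, since $r^{2-\varepsilon}=O(n)$. All groups together take $O((b+r)m)$ time. □

**Theorem 5.2.** *Assume integer marginal costs and the model of this section. Let $\nu$ be the number of arcs with $0<\bar x_a<u_a$ and $C_a^-<C_a^+$. All tolerance sets can be found deterministically in $O((n+\nu)m)$ time. For linear or differentiable costs this is $O(nm)$.*

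*The table for all pairs of nodes can be found in $O(m^2)$ time, which is optimal when $m=O(n)$.*

*Proof.* Suppose an arc contributes only one residual arc $(v,w)$. Theorem 2.1 then asks only for its nonsingleton distance from $w$ to $v$. This equals the ordinary distance, because no path from $w$ to $v$ uses $(v,w)$. An arc contributing no residual arc needs no distance. A free nontree arc has both reduced distances zero by Lemma 3.2.

At most $n-1+\nu$ arcs remain, and Lemma 5.1 applies to them. For the full table, apply the lemma to all $m$ arcs. Optimality follows because the table has $n(n-1)$ entries. □

## 6. Reductions from the min-plus product

We now show that min-plus products are inherent in the problem, even when $k$ is much smaller than $n$. The offsets in part (b) follow the device used for replacement paths by Vassilevska Williams and Williams [19].

**Proposition 6.1.** *Each of the following reduces in linear time to finding all tolerance intervals of a minimum cost flow problem:*

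(a) *the min-plus product of two $s\times s$ matrices, with $n=k=3s$ and $m=3s^2$;*

(b) *the min-plus product of a $t\times s$ matrix and an $s\times s$ matrix, with $k=2s+1$ and $m=O(ts+s^2)$.*

*Proof.* Call the matrices $D$ and $E$. By adding a constant, we may assume their entries lie in $[0,L]$. Put $M=2L+1$. In both constructions all costs are nonnegative and the flow has cost zero, so the flow is optimal.

For (a), take arcs $(v_i,y_j)$ of cost $D_{ij}$, arcs $(y_j,z_l)$ of cost $E_{jl}$, and arcs $(z_l,v_i)$ of cost $M$. All have capacity one and flow zero. The distance from $v_i$ to $z_l$ is $(D\star E)_{il}$. By Theorem 2.1, its negative is the lower end of the tolerance interval of $(z_l,v_i)$.

For (b), take a directed path through the nodes

$$v_{1,0},v_{1,1},\dots,v_{1,s},v_{2,0},\dots,v_{t,s}.$$

Its arcs have cost zero, capacity two, and flow one. Add the following arcs, with capacity one and flow zero, for $1\le i\le t$ and $1\le j,l\le s$:

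(i) $(v_{i,0},y_j)$ of cost $D_{ij}+(t-i)M$;

(ii) $(y_j,z_l)$ of cost $E_{jl}$;

(iii) $(z_l,v_{i,l})$ of cost $(is+l)M$.

The trees are the path and $2s$ single nodes. Consider excursions across the arc $(v_{i,l-1},v_{i,l})$ in its own direction. The multiple of $M$ in their cost is least exactly when they leave at $v_{i,0}$ and return at $v_{i,l}$. Any other choice adds at least $M>2L$. By Lemma 3.3 and Theorem 2.1, the upper end of the tolerance interval of this arc is

$$(D\star E)_{il}+(t-i+is+l)M.\qquad\square$$

By (a), replacing $\varepsilon$ in Theorem 4.8(a) by any larger $\varepsilon'<1$ would give an $O(s^{3-\varepsilon'})$ min-plus product. By (b), when $m\ge k^2$ the problem contains a min-plus product with dimensions of order $m/k$, $k$, and $k$.

## 7. Concluding remarks

Exact tolerance analysis needs shortest path computations only in networks with $O(k)$ nodes. The tree arcs, which may be far more numerous, can share these computations. When $k$ is of order $n$, our subcubic bound follows quickly from Theorem 2.2 and Lemma 4.1. The main gains are the dependence on $k$ in Theorem 4.8 and the removal of the priority queue term in Theorem 5.2. The bounds that use Theorem 2.2 are asymptotic, and we make no practical claim for them. Theorem 4.8(b) uses no fast matrix multiplication.

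Two questions remain open here. We do not know whether the saving $\varepsilon/2$ in Theorem 4.8(c) can be raised to $\varepsilon$. Nor have we extended Theorem 5.2 to real costs.
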